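# Sharp Cluster-Size Conditions for Normality and Efficiency of Matching Estimators in Clustered Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies are often assigned to clusters, while outcomes and many covariates are recorded on units. We study the bias-corrected nearest neighbor matching estimator of the average treatment effect in this setting. We prove asymptotic normality and validity of the cluster bootstrap when the cluster sizes satisfy $\max_r n_r^2/\sum_r n_r^2\to0$, a condition that cannot be weakened. We then give a necessary and sufficient condition for matching to be asymptotically equivalent to augmented inverse probability weighting with known nuisance functions. For $R$ clusters of size $n$, with $M$ matches, $p$ unit-level covariates and $q$ cluster-level covariates, the condition is $Mn\to\infty$ and $n=o(MR^{p/q})$. Thus a single match can be efficient, unlike for independent data, but efficiency is lost when clusters are too large. For fixed $M$ we derive the limiting variance below, at and above the threshold.

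## 1 Introduction

### 1.1 Matching When Treatment Is Assigned to Clusters

A fishing regulation applies to a whole marine protected area, but fish biomass is surveyed at individual sites. In the data analyzed by Cui, Yang, Reich and Gill (2022), an area contains between 1 and 1619 sites. Sites in one area share a treatment, some covariates and unobserved influences on the outcome. Matching such data raises two questions. For which cluster sizes is the normal approximation valid? And what is gained by matching on site-level covariates?

### 1.2 Previous Work: Limit Theory for Matching Estimators

For independent data, Abadie and Imbens (2006, 2011) proved asymptotic normality for a fixed number $M$ of matches and showed that the estimator misses the efficiency bound of Hahn (1998). Chen and Han (2024) proved that the conditional variance concentrates and found its limit. Lin, Ding and Han (2023) showed that match counts estimate a density ratio when $M\to\infty$, which makes the estimator efficient. Otsu and Rai (2017) introduced a valid bootstrap that holds the match counts fixed.

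For clustered data, Hanson and Sunderam (2012) studied variance estimation for matching. Limit theorems with growing clusters are available for sample means (Hansen and Lee, 2019), bounded balancing weights (Ben-Michael, Page and Keele, 2023) and regression discontinuity estimators (Noack, Olma and Rothe, 2026). These do not control the random, unbounded weights that matching produces.

The closest result is Theorem 1 of Cui et al. (2022); our comparisons refer to that preprint version. It asserts that $\sqrt N(\hat\tau-\tau)$ is asymptotically normal with finite variance, where $N=\sum_rn_r$. It requires fixed $M$, $\min_r n_r\to\infty$ and $\max_r n_r=O(N^{1/2})$, and it assumes that the match counts have bounded moments. Its variance omits within-cluster covariances. As shown below, the $\sqrt N$ rate fails when the cluster effect is nondegenerate.

### 1.3 Our Contribution: Sharp Conditions on Cluster Sizes

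Theorem 1 gives the correct rate and variance under the weakest possible condition on cluster sizes. It allows any $M=o(N)$ and assumes nothing about match counts. Theorem 2 determines exactly when matching is equivalent to oracle weighting, for arbitrarily unequal sizes. Theorem 3 gives the limiting variance across the resulting phase transition. To our knowledge, Theorems 2 and 3 have no earlier counterpart for clustered data.

Section 2 introduces the setting, Section 3 states the large sample results, Section 4 treats variance estimation, and Section 5 discusses limitations. The proofs are in the Supplementary Material.

## 2 Notation, Assumptions and Estimands

### 2.1 Clustered Data

There are $R\to\infty$ independent clusters. The sizes $n_r\ge1$ and the number of matches $M$ are nonrandom and may depend on $R$. Put
$$N=\sum_r n_r,\qquad Q=\sum_r n_r^2,\qquad n_{\max}=\max_r n_r .$$
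We assume $M=o(N)$ throughout. The letters $c,C$ denote positive constants that do not depend on $R$.

Cluster $r$ has treatment $A_r\in\{0,1\}$ and covariates $Z_r\in\mathcal Z\subset\mathbb R^q$, with $q\ge1$. Its $i$th unit has covariates $X_{ir}\in\mathcal X\subset\mathbb R^p$. We match on $S_{ir}=(X_{ir},Z_r)\in\mathcal S=\mathcal X\times\mathcal Z$, which has dimension $k=p+q$. The case $p=0$ is matching on cluster-level covariates only. Write $\mathcal D_r=(A_r,Z_r,X_{1r},\dots,X_{n_rr})$.

**Assumption 1.** (i) $\mathcal X$ and $\mathcal Z$ are compact and convex with nonempty interior. (ii) There are fixed functions $g_0,g_1$ with $c\le g_a\le C$ on $\mathcal S$ such that $P(S_{ir}\in ds,A_r=a)=g_a(s)\,ds$ for every unit. (iii) For $i\ne j$, the pair $(X_{ir},X_{jr})$ has a conditional density given $(Z_r,A_r)$ that is bounded by $C$.

The potential outcomes are $Y_{ir}(a)=\mu_a(S_{ir})+\varepsilon_{ir}(a)$, with fixed bounded functions $\mu_a$, and we observe $Y_{ir}=Y_{ir}(A_r)$. Let $\boldsymbol\varepsilon_r=(\varepsilon_{ir}(A_r))_i$ and $\Sigma_r=\operatorname{Var}(\boldsymbol\varepsilon_r\mid\mathcal D_r)$.

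**Assumption 2.** (i) $\mathbb E[\varepsilon_{ir}(a)\mid\mathcal D_r]=0$ and $\mathbb E[\varepsilon_{ir}(a)^4\mid\mathcal D_r]\le C$. (ii) $\Sigma_r-c\mathbf 1\mathbf 1^\top$ is positive semidefinite.

Part (i) expresses ignorability. Part (ii) says that a cluster effect is present. It holds in the model $\varepsilon_{ir}=\alpha_r+\epsilon_{ir}$ of Cui et al. when the conditional variance of $\alpha_r$ is bounded away from zero. Dependence among the errors of a cluster is otherwise unrestricted.

The estimand is $\tau=\mathbb E[\tau(S_{ir})]$, where $\tau(s)=\mu_1(s)-\mu_0(s)$.

### 2.2 The Matching Estimator

Each unit is matched with replacement to the $M$ nearest units of the opposite arm in Euclidean distance. Ties are broken by a fixed ordering of the units. If that arm has fewer than $M$ units, all are used. Let $K_{ir}$ be the number of times unit $(i,r)$ is used, and put $\gamma_{ir}=1+K_{ir}/M$. Given regression estimates $\hat\mu_a$, the bias-corrected estimator is
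$$\hat\tau=\frac1N\sum_{r,i}\hat\tau_{ir},\qquad \hat\tau_{ir}=\hat\mu_1(S_{ir})-\hat\mu_0(S_{ir})+(2A_r-1)\gamma_{ir}\{Y_{ir}-\hat\mu_{A_r}(S_{ir})\}.$$
Taking $\hat\mu_a=0$ gives the simple matching estimator.

Because the units of a cluster share $Z_r$, the matching distance can be much larger than $(M/N)^{1/k}$. Its scale is the unique solution $h$ of
$$\Psi(h)=1,\qquad \Psi(t)=\sum_r t^q\min(n_rt^p/M,\,1).$$
For equal sizes, $h=\max\{(M/N)^{1/k},R^{-1/q}\}$.

## 3 Large Sample Properties

Let $\operatorname{Lip}$ denote the Lipschitz constant on $\mathcal S$.

**Assumption 3.** $h\operatorname{Lip}(\hat\mu_a-\mu_a)=o_p(\sqrt Q/N)$ for $a=0,1$.

For fixed $M$ and $k\ge2$, this follows from the rate $o_p(N^{-1/2+1/k})$ assumed by Cui et al., because $h\le(M/R)^{1/k}$ and $\sqrt Q/N\ge R^{-1/2}$.

With $\boldsymbol\gamma_r=(\gamma_{ir})_i$, define
$$V^E=\sum_r\boldsymbol\gamma_r^\top\Sigma_r\boldsymbol\gamma_r,\qquad V^\tau=\sum_r\operatorname{Var}\Big\{\sum_i\tau(S_{ir})\Big\},\qquad V=V^E+V^\tau .$$
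Our condition on cluster sizes is
$$n_{\max}^2/Q\to0.\tag{L}$$

**Theorem 1.** *(a) Suppose that Assumptions 1–3 and (L) hold. Then $cQ\le\mathbb EV\le CQ$, $V/\mathbb EV\to_p1$, and*
$$N(\hat\tau-\tau)/\sqrt V\to_d\mathcal N(0,1).$$
*(b) Suppose that Assumption 1 holds and (L) fails. Then this convergence fails for some outcomes and $\hat\mu_a$ satisfying Assumptions 2 and 3.*

Since $Q\ge N\min_rn_r$, the size conditions of Cui et al. imply (L). They also imply $Q/N\to\infty$, so that $\sqrt N|\hat\tau-\tau|\to_p\infty$ under Assumptions 1–3. For equal sizes, (L) always holds and the rate is $\sqrt R$.

We next compare matching with the oracle augmented inverse probability weighting estimator
$$\tau^*=\frac1N\sum_{r,i}\Big[\tau(S_{ir})+(2A_r-1)(1+\omega_{ir})\{Y_{ir}-\mu_{A_r}(S_{ir})\}\Big],\qquad \omega_{ir}=\frac{g_{1-A_r}(S_{ir})}{g_{A_r}(S_{ir})}.$$
Define the critical cluster size $n_*=M^{q/k}N^{p/k}$.

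**Theorem 2.** *Suppose that Assumptions 1–3 and (L) hold, $p\ge1$, and $g_0,g_1$ are continuous on $\mathcal S$. Then $\hat\tau-\tau^*=o_p(\sqrt Q/N)$ if and only if*
$$\frac{MQ}N\to\infty\qquad\text{and}\qquad\frac1Q\sum_rn_r^2\,1(n_r>\epsilon n_*)\to0\ \text{ for every }\epsilon>0.\tag{E}$$
*For equal sizes $n$, (E) says that $Mn\to\infty$ and $n=o(MR^{p/q})$.*

For $n=1$, this is the condition $M\to\infty$ of Lin et al. (2023). Growing clusters can replace it because the cluster effect is multiplied by the total weight of the cluster, and this total averages many nearly independent match counts. Beyond $n_*$, a few neighboring clusters supply all the matches and the averaging stops.

To quantify the loss, we specialize to the random effects model.

**Assumption 4.** (i) $n_r=n\to\infty$, $M$ is fixed, $p\ge1$, and $n/R^{p/q}\to\lambda\in[0,\infty]$. (ii) Given $(Z_r,A_r)$, the $X_{ir}$ are i.i.d. with density $f(\cdot\mid Z_r)$, and $g_a(x,z)=f(x\mid z)f_a(z)$ is continuous. (iii) $\Sigma_r$ is $\sigma^2_{A_r}(Z_r)\mathbf 1\mathbf 1^\top$ plus a nonnegative diagonal matrix, for fixed positive functions $\sigma_a^2$.

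Put $e_a=f_a/(f_0+f_1)$, $\bar\tau(z)=\int\tau(x,z)f(x\mid z)\,dx$, and
$$\mathcal V_0=\operatorname{Var}\bar\tau(Z)+\sum_{a=0}^1\mathbb E\{\sigma_a^2(Z)/e_a(Z)\}.$$
This is Hahn's bound for cluster-level data in which each cluster mean is observed without unit-level noise.

For $\lambda>0$, fix $(a,z)$. Let $\mathcal P_0,\mathcal P_1$ be independent Poisson processes on $\mathbb R^q$ with intensities $f_0(z),f_1(z)$. Define $\chi(y)$ for $y\in\mathbb R^q$ as follows.

- If $\lambda<\infty$, draw $x$ from $f(\cdot\mid z)$. Place independent Poisson processes of intensity $\lambda f(x\mid z)$ on the flats $\mathbb R^p\times\{y'\}$, $y'\in\mathcal P_a\cup\{0\}$. Then $\chi(y)$ is the expectation, given $\mathcal P_a$, of the fraction of the $M$ points nearest to $(0,y)$ that lie on the flat $y'=0$.
- If $\lambda=\infty$, then $\chi$ is the indicator of the Voronoi cell of $0$ in $\mathcal P_a\cup\{0\}$.

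Let $\xi=\sum_{y\in\mathcal P_{1-a}}\chi(y)$ and $v_\lambda(a,z)=\operatorname{Var}\xi$, and put $v_0=0$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold. Then $\sqrt R(\hat\tau-\tau)\to_d\mathcal N(0,\mathcal V_\lambda)$, where*
$$\mathcal V_\lambda=\mathcal V_0+\sum_{a=0}^1\mathbb E\{e_a(Z)\sigma_a^2(Z)v_\lambda(a,Z)\}.$$
*We have $\mathcal V_0<\mathcal V_\lambda<\infty$ for every $\lambda>0$. Moreover, $v_\infty=e_{1-a}/e_a+\beta_q(e_{1-a}/e_a)^2$ for every $M$, where $\beta_q$ is the variance of the volume of the typical Poisson–Voronoi cell in $\mathbb R^q$ at unit intensity.*

For $q=1$ we have $\beta_1=1/2$, so
$$\mathcal V_\infty-\mathcal V_0=\tfrac12\sum_a\mathbb E[\sigma_a^2(Z)\{1/e_a(Z)-e_a(Z)\}].$$
This is the efficiency loss that Abadie and Imbens (2006) found for a single match on a scalar covariate. Matching on unit-level covariates removes it when $\lambda=0$, even if those covariates are unrelated to both treatment and outcome.

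In the simulation design of Cui et al., $\mathcal V_\infty/\mathcal V_0=3/2-1/(2\mathcal V_0)$ lies between 1.37 and 1.41. This is consistent with their Table 3. At $n=100$, the ratios of their cluster bootstrap variances without and with unit-level matching are 1.41, 1.36 and 1.34.

Bias correction is sometimes unnecessary. Let $q=1$, let $M$ be fixed, and let the $\mu_a$ be Lipschitz. For equal sizes with $R^{(p-1)/2}\ll n\ll R^p$, we have $h=o(R^{-1/2})$ and (E) holds. The simple matching estimator is then equivalent to $\tau^*$.

## 4 Variance Estimation

We use the cluster version of the Otsu–Rai bootstrap proposed by Cui et al., with one weight per cluster. Let $\hat\psi_r=\sum_i(\hat\tau_{ir}-\hat\tau)$. Draw $(m_1,\dots,m_R)$ from the multinomial distribution with $R$ trials and equal probabilities, and set $T^*=N^{-1}\sum_rm_r\hat\psi_r$. Given the data, $NT^*$ has variance $\hat V=\sum_r\hat\psi_r^2$.

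**Theorem 4.** *Suppose that Assumptions 1–3 and (L) hold, and $\sup_s|\hat\mu_a(s)-\mu_a(s)|\to_p0$ for $a=0,1$. Then $\hat V/V\to_p1$ and*
$$\sup_t|P(T^*\le t\mid\text{data})-P(\hat\tau-\tau\le t)|\to_p0 .$$

Inference therefore does not require knowing on which side of the threshold the data lie.

## 5 Discussion

Normality requires only that no cluster dominate $\sum_rn_r^2$. Equivalence with oracle weighting requires, in addition, enough averaging and clusters smaller than $n_*$. Since $n_*$ increases with $M$, very large clusters call for more matches.

Our assumptions are not weaker than those of Cui et al. in every respect. We use a product support and bounded pairwise densities to prove bounds on the matching weights, whereas they assume such bounds. With unequal sizes, $\tau^*$ is a benchmark, and we do not claim that it is optimal. We have not treated the effect on the treated, treatment that varies within clusters, estimated metrics or a vanishing cluster effect.

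## References

Abadie, A. and Imbens, G. W. (2006) Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74, 235–267.

Abadie, A. and Imbens, G. W. (2011) Bias-corrected matching estimators for average treatment effects. *J. Bus. Econ. Statist.*, 29, 1–11.

Ben-Michael, E., Page, L. and Keele, L. (2023) Approximate balancing weights for clustered observational study designs. arXiv:2301.05275.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford University Press.

Chen, S. and Han, F. (2024, revised 2026) Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.

Cui, C., Yang, S., Reich, B. J. and Gill, D. A. (2022) Matching estimators of causal effects in clustered observational studies with application to quantifying the impact of marine protected areas on biodiversity. arXiv:2210.03890. Journal version, with Y. Zhang: *J. Causal Inference* (2025), doi:10.1515/jci-2024-0061.

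Hahn, J. (1998) On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66, 315–331.

Hansen, B. E. and Lee, S. (2019) Asymptotic theory for clustered samples. *J. Econometrics*, 210, 268–290.

Hanson, S. G. and Sunderam, A. (2012) The variance of non-parametric treatment effect estimators in the presence of clustering. *Rev. Econ. Statist.*, 94(4).

Lin, Z., Ding, P. and Han, F. (2023) Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica*, 91, 2187–2217.

Noack, C., Olma, T. and Rothe, C. (2026) Inference in regression discontinuity designs with clustered data. arXiv:2603.18870.

Otsu, T. and Rai, Y. (2017) Bootstrap inference of matching estimators for average treatment effects. *J. Amer. Statist. Assoc.*, 112, 1720–1732.

Rosenthal, H. P. (1970) On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8, 273–303.

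Stone, C. J. (1977) Consistent nonparametric regression. *Ann. Statist.*, 5, 595–620.

# Supplementary Material

We use two standard inequalities.

- **Rosenthal (1970).** For independent $T_l\ge0$ and $m\ge1$, $\mathbb E(\sum T_l)^m\le C_m\{(\sum\mathbb ET_l)^m+\sum\mathbb ET_l^m\}$.
- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). If $F$ is a square-integrable function of independent variables and $F_{-l}$ does not depend on the $l$th, then $\operatorname{Var}F\le\sum_l\mathbb E(F-F_{-l})^2$.

We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable and $|\cdot|_1$ for the $\ell_1$ norm of a vector. With $|d|_r^2=d^\top\Sigma_rd$, Assumption 2 gives
$$c(\mathbf 1^\top d)^2\le|d|_r^2\le C|d|_1^2.\tag{1}$$

## S1 Proof of Theorem 1

Put $\theta_r=\min(n_rh^p/M,1)$ and $\pi_r=h^q\theta_r$, so that $\sum_r\pi_r=1$. As a function of $n_r$, $\pi_r$ is nondecreasing and $\pi_r/n_r$ is nonincreasing. It follows that
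$$\max_r\pi_r\le n_{\max}/N,\qquad \sum_r(N\pi_r)^m\le\sum_rn_r^m\quad(m\ge1).\tag{2}$$
For the second bound, the monotonicity provides $t>0$ with $(n_r-N\pi_r)(N\pi_r-t)\ge0$ for all $r$. By convexity, $n_r^m-(N\pi_r)^m\ge mt^{m-1}(n_r-N\pi_r)$, and the right side sums to zero.

Under (L), $Q/N^2\le n_{\max}/N\le n_{\max}^2/Q\to0$. Also $\Psi(t)\ge t^q\min(Nt^p/M,N/n_{\max})\to\infty$ for fixed $t>0$, so $h\to0$.

Let $H_r(s,t)$ count the units of cluster $r$ in the open ball $B(s,t)$, and let $H^a_{-I}=\sum_{l\notin I}1(A_l=a)H_l$. If a unit at distance at least $t$ from $s$ is among the $M$ nearest in arm $a$, then $H^a_{-I}(s,t)<M$ for every $I$.

**Lemma 1.** *Let $s=(x,z)\in\mathcal S$ and $0<t\le\operatorname{diam}\mathcal S$.*

*(a) We have $\mathbb E\min\{H_r(s,t)/M,1\}\le Ct^q\min(n_rt^p/M,1)$. On the event $|Z_r-z|\le t/2$,*
$$\mathbb E[\min\{H_r(s,t)/M,1\}\mid Z_r,A_r]\ge c\min(n_rt^p/M,1).$$

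*(b) If $n_{\max}\le N/4$ and $|I|\le2$, then $P\{H^a_{-I}(s,t)<M\}\le Ce^{-c(t/h)^q}$.*

*Proof.* (a) The upper bound follows from $\mathbb EH_r\le Cn_rt^k$ and $P(H_r>0)\le Ct^q$. For the lower bound, let $H\le H_r(s,t)$ count the units with $|X_{ir}-x|<t/2$, and condition on $(Z_r,A_r)$. Convexity of $\mathcal X$ gives $m=\mathbb EH\ge cn_rt^p$. Assumption 1(iii) gives $\mathbb EH^2\le m+Cm^2$. By Cauchy–Schwarz,
$$\mathbb E\min(H/M,1)\ge\mathbb E\frac H{H+M}\ge\frac{m^2}{\mathbb EH(H+M)}\ge\frac m{1+Cm+M}\ge c\min(m/M,1).$$

(b) We may assume $t\ge h$. The variables $J_l=1(A_l=a)\min\{H_l(s,t)/M,1\}\in[0,1]$ are independent. By (a) and convexity of $\mathcal Z$, $\mathbb EJ_l\ge c(t/h)^q\pi_l$. By (2), $\sum_{l\notin I}\pi_l\ge1/2$. The event in question implies $\sum_{l\notin I}J_l<1$, which has probability at most
$$e\prod_{l\notin I}\mathbb Ee^{-J_l}\le\exp\Big\{1-(1-e^{-1})\sum_{l\notin I}\mathbb EJ_l\Big\}.\qquad\square$$

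Let $w_{ir}(s)=1/M$ if $(i,r)$ is among the $M$ units of arm $A_r$ nearest to $s$, and $w_{ir}(s)=0$ otherwise. Define
$$w_r=\sum_iw_{ir},\qquad \nu_{ir}=\int w_{ir}\,g_{1-A_r},\qquad\nu_r=\sum_i\nu_{ir},$$
$$T_{lr}=1(A_l\ne A_r)\sum_jw_r(S_{jl}),\qquad W_r=\sum_lT_{lr}=\sum_i\frac{K_{ir}}M,\qquad L_r=n_r+W_r .$$
Thus $T_{lr}$ is the weight that cluster $l$ sends to cluster $r$, and $\sum_rT_{lr}\le n_l$.

Let $\mathcal F_a$ be generated by all treatments and the $\mathcal D_l$ in arm $a$. Given $\mathcal F_a$, the clusters of the other arm are independent. On $\{A_r=a\}$,
$$\mathbb E[T_{lr}\mid\mathcal F_a]\le Cn_l\nu_r,\qquad\mathbb E[K_{ir}/M\mid\mathcal F_a]=\hat N_a\nu_{ir},\qquad \hat N_a=\frac{\sum_ln_l1(A_l\ne a)}{P(A_1\ne a)}.\tag{3}$$
The ratio $\hat N_a/N$ is bounded, with mean one and variance $O(Q/N^2)$. Under (L) it tends to one in every $L^m$. In particular, both arms have at least $M$ units with probability tending to one.

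**Lemma 2.** *For $m\in\{1,2,3,4\}$, $\sum_r\mathbb EL_r^m\le C\sum_rn_r^m$. If $n_{\max}\le N/4$, then also $\|\nu_r\|_m\le C\pi_r$.*

*Proof.* If $n_{\max}>N/4$, use $\sum_rL_r\le2N$. Otherwise condition on $\mathcal D_r$, with $A_r=a$. For $s=(x,z)$,
$$w_{ir}(s)\le M^{-1}1\{H^a_{-r}(s,|s-S_{ir}|)<M\},\qquad w_r(s)\le1\{H^a_{-r}(s,|z-Z_r|)<M\}.$$
Minkowski's integral inequality and Lemma 1(b) give $\|\nu_{ir}\|_m\le Ch^k/M$ and $\|\nu_r\|_m\le Ch^q$. Hence $\|\nu_r\|_m\le C\min(n_rh^k/M,h^q)=C\pi_r$.

Rosenthal's inequality given $\mathcal F_a$, together with (3), now gives $\mathbb EW_r^m\le C\{(N\pi_r)^m+\sum_l\mathbb ET_{lr}^m\}$. Sum over $r$, using (2) and $\sum_rT_{lr}^m\le n_l^m$. $\square$

The next lemma is the clustered counterpart of the concentration result of Chen and Han (2024).

**Lemma 3.** *We have $cQ\le c\sum_rL_r^2\le V^E\le C\sum_rL_r^2$, $\|V^E\|_2\le CQ$, and $\operatorname{Var}V^E\le Cn_{\max}Q^{3/2}$.*

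*Proof.* The first claim follows from (1). Delete cluster $l$ and match again, obtaining $\boldsymbol\gamma_r'$ and $V^E_{-l}$. The matches made by cluster $l$ disappear. Each match into it is replaced by at most one new match, and all other matches persist. Hence $\sum_{r\ne l}|\boldsymbol\gamma_r-\boldsymbol\gamma'_r|_1\le L_l$. The entries of $\Sigma_r$ are bounded, so $|V^E-V^E_{-l}|\le CL_l\max_rL_r$. By Efron–Stein, Cauchy–Schwarz and Lemma 2,
$$\operatorname{Var}V^E\le C\,\mathbb E[V^E\max_rL_r^2]\le C\|V^E\|_2\Big(\sum_rn_r^4\Big)^{1/2}\le C\|V^E\|_2\,n_{\max}\sqrt Q .$$
Lemma 2 also gives $\mathbb EV^E\le CQ$. Therefore $\|V^E\|_2^2\le CQ^2+CQ\|V^E\|_2$, and both remaining claims follow. $\square$

*Proof of Theorem 1(a).* Since $V^\tau\le CQ$, Lemma 3 gives the claims about $V$.

Let $\tilde\tau$ be $\hat\tau$ with $\mu_a$ in place of $\hat\mu_a$, and put $\delta_a=\hat\mu_a-\mu_a$. Let $\mathcal J(i,r)$ be the set of matches of unit $(i,r)$. When both arms have at least $M$ units,
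$$\hat\tau-\tilde\tau=\frac1{NM}\sum_{r,i}(2A_r-1)\sum_{(j,l)\in\mathcal J(i,r)}\{\delta_{1-A_r}(S_{jl})-\delta_{1-A_r}(S_{ir})\}.$$
By Lemma 1(b), the distance from a unit to its farthest match has mean at most $Ch$. Assumption 3 thus gives
$$\hat\tau-\tilde\tau=o_p(\sqrt Q/N).\tag{4}$$

As in Abadie and Imbens (2006), write $N(\tilde\tau-\tau)=\sum_r(U_r+E_r)$, where
$$U_r=\sum_i\{\tau(S_{ir})-\tau\},\qquad E_r=(2A_r-1)\boldsymbol\gamma_r^\top\boldsymbol\varepsilon_r .$$
Given $\mathcal D=(\mathcal D_r)_r$, the $E_r$ are independent and centered, with $\mathbb E[E_r^4\mid\mathcal D]\le CL_r^4$. Put $\bar V=\mathbb EV$. Replacing them one at a time by normal variables gives, for fixed $t$,
$$\Big|\mathbb E\big[e^{\mathrm it\sum E_r/\sqrt{\bar V}}\mid\mathcal D\big]-e^{-t^2V^E/(2\bar V)}\Big|\le C|t|^3Q^{-3/2}\sum_rL_r^3 .$$
The right side has mean $O(n_{\max}/\sqrt Q)$. By Lemma 3, the conditional characteristic function therefore differs from the constant $\exp\{-t^2\mathbb EV^E/(2\bar V)\}$ by $o(1)$ in $L^1$.

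The $U_r$ are $\mathcal D$-measurable, independent, centered and bounded by $Cn_r$. The same replacement gives $\mathbb Ee^{\mathrm it\sum U_r/\sqrt{\bar V}}=e^{-t^2V^\tau/(2\bar V)}+o(1)$. Hence the characteristic function of $N(\tilde\tau-\tau)/\sqrt{\bar V}$ tends to $e^{-t^2/2}$. Apply (4) and Slutsky's lemma. $\square$

*Proof of Theorem 1(b).* Take $\mu_a=\hat\mu_a=0$ and $Y_{ir}(a)=\alpha_r$, where the $\alpha_r$ are independent symmetric signs, independent of $\mathcal D$. Then $V=\sum_rL_r^2$, and $T=N\hat\tau/\sqrt V$ is uniformly sub-Gaussian. Convergence to $\mathcal N(0,1)$ would force $\mathbb ET^4\to3$. But Jensen's inequality and Lemma 2 give
$$3-\mathbb ET^4=2\,\mathbb E\frac{\sum_rL_r^4}{V^2}\ge\frac{2n_{\max}^4}{(\mathbb EV)^2}\ge c\,\frac{n_{\max}^4}{Q^2}.\qquad\square$$

## S2 Proof of Theorem 2

Put
$$b=M/h^p,\qquad N'=M/h^k=\sum_r\min(n_r,b),\qquad\kappa=\sum_r\pi_r\theta_r,\qquad\Gamma=\sum_{l,r}\mathbb ET_{lr}^2 .$$
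Then $\theta_r=\min(n_r/b,1)$, $N'\pi_r=\min(n_r,b)$ and $b=n_*(N'/N)^{p/k}$. By Assumption 1(iii), two given units of one cluster fall in two given balls of radius $t$ with probability at most $Ct^{2p+q}$.

**Lemma 4.** *$\Gamma=o(Q)$ if and only if $\kappa\to0$ and $MQ/N\to\infty$.*

*Proof.* We have $\sum_rT_{lr}^2=\sum_{j,j'}\sum_{r:A_r\ne A_l}w_r(S_{jl})w_r(S_{j'l})$. Condition on $\mathcal D_l$, write $s=S_{jl}$ and $s'=S_{j'l}$, and fix $t\ge1$. The inner sum is at most one. Outside an event of probability $Ce^{-ct^q}$, it is at most
$$\sum_{r\ne l}\min\{H_r(s,th)H_r(s',th)/M^2,\,1\}.$$
If $n_r>b$, the $r$th term has mean at most $C_th^q=C_t\pi_r\theta_r$. If $n_r\le b$, its mean is at most
$$C_tM^{-2}\{n_r^2h^{2p+q}+n_rh^k1(|s-s'|<2th)\}=C_t\pi_r\{\theta_r+M^{-1}1(|s-s'|<2th)\}.$$
For $j\ne j'$, the last indicator has mean at most $C_th^p$. Thus
$$\Gamma\le CQe^{-ct^q}+C_t(Q\kappa+N/M+Qh^p).$$
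Letting $R\to\infty$ and then $t\to\infty$ proves sufficiency.

Conversely, $MT_{lr}$ is an integer, so $T_{lr}^2\ge T_{lr}/M$ and $\Gamma\ge\{1-o(1)\}N/M$.

Next fix $l\ne r$ and a small $\delta>0$. By Lemma 1(a) and Markov's inequality, the clusters other than $l,r$ place at least $M/2$ units in $B(s,\delta h)$ with probability at most $C\Psi(\delta h)\le C\delta^q\le1/2$. If they do not, and $A_l\ne A_r$, then
$$w_r(s)\ge\min\{H_r(s,\delta h)/M,\,1/2\}.$$
Indeed, either every unit of arm $A_r$ in the ball is selected, or all $M$ selected units lie in the ball.

The event $\{A_l\ne A_r,\ |Z_l-Z_r|\le\delta h/2\}$ has probability at least $ch^q$. On it, independence of clusters and Lemma 1(a) give $\mathbb E[T_{lr}\mid\mathcal D_l,Z_r,A_r]\ge cn_l\theta_r$. By Jensen's inequality, $\mathbb ET_{lr}^2\ge cn_l^2\pi_r\theta_r$. Hence $\Gamma\ge c(Q-n_{\max}^2)\kappa$. $\square$

Write $\boldsymbol\nu_r$, $\boldsymbol\omega_r$ and $\mathbf K_r$ for the vectors with entries $\nu_{ir}$, $\omega_{ir}$ and $K_{ir}$.

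**Lemma 5.** *Suppose that $\kappa\to0$, and let $r=r_R$ be any sequence of clusters.*

*(a) If $\theta_r\to0$ and $Mn_r\to\infty$, then $\mathbb E|N'\boldsymbol\nu_r-\boldsymbol\omega_r|_r^2=o(n_r^2)$.*

*(b) If $\liminf\theta_r>0$, then $\limsup N'\mathbb E\nu_r/n_r<1$.*

*Proof.* Passing to subsequences, we may assume that $M$ is constant or $M\to\infty$. Extend $g_a$ by zero outside $\mathcal S$, and write $a$ for the value of $A_r$. Define
$$G(y,u)=H^a_{-r}(y+hu,h|u|),\qquad F_i(u)=H_r(S_{ir}+hu,h|u|),$$
$$\zeta(y)=\int_{\mathbb R^k}1\{G(y,u)<M\}\,g_{1-a}(y+hu)\,du .$$
For each $a$, the process $G$ is independent of $\mathcal D_r$. The sample points are almost surely distinct, so ties occur only for a null set of $u$. The substitution $s=S_{ir}+hu$ gives
$$\zeta(S_{ir})-N'\nu_{ir}=\int1\{M-F_i(u)\le G(S_{ir},u)<M\}\,g_{1-a}(S_{ir}+hu)\,du\ge0.\tag{5}$$
By Lemma 1(b), these integrands have mean at most $Ce^{-c|u|^q}$. This justifies dominated convergence below. With Minkowski's inequality, it also gives $\|\zeta(y)\|_4\le C$.

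*Step 1: the local limit.* Fix interior points $y,y'$ of $\mathcal S$ and vectors $u,u'$. Consider the two balls defining $G(y,u)$ and $G(y',u')$. The clusters with $n_l>b$ meet them with probability $O(h^q\#\{l:n_l>b\})=O(\kappa)$ and may be discarded.

The remaining clusters $l\ne r$ contain $\{1-o(1)\}N'$ units. Their contribution to $G(y,u)$ has mean $M\{m(y,u)+o(1)\}$, where $m(y,u)=g_a(y)\operatorname{vol}B(0,|u|)$. If $H_l$ is the count of such a cluster in the union of the balls, then $\mathbb EH_l=O(M\pi_l)$ and
$$\sum_l\mathbb EH_l(H_l-1)=O\Big(\sum_{n_l\le b}n_l^2h^{2p+q}\Big)=O(M^2\kappa).$$
If $M\to\infty$, Chebyshev's inequality gives $G(y,u)/M\to_pm(y,u)$. If $M$ is constant, the independent clusters have uniformly small probabilities of contributing, and multiple contributions are negligible. By the Poisson limit theorem, $G(y,u)$ tends in law to $\operatorname{Poi}\{Mm(y,u)\}$. For $y\ne y'$ the balls are eventually disjoint, and the two limits are independent.

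In both cases $P\{G(y,u)<M\}\to\phi\{m(y,u)\}$ for almost every $u$, where $\phi(m)=1(m<1)$ or $\phi(m)=P\{\operatorname{Poi}(Mm)<M\}$. Both functions have $\int_0^\infty\phi=1$. Hence
$$\mathbb E\zeta(y)\to\omega(y):=g_{1-a}(y)/g_a(y).$$
In the same way, the bounded functions
$$\rho(y,y')=\mathbb E[\{\zeta(y)-\omega(y)\}\{\zeta(y')-\omega(y')\}]$$
tend to zero for $y\ne y'$. If $M\to\infty$, they also tend to zero for $y=y'$.

*Step 2: part (a).* For $i\ne j$, the triple $(X_{ir},X_{jr},Z_r)$ has a bounded density. Thus $\mathbb E|\rho(S_{ir},S_{jr})|\to0$ uniformly in $i\ne j$. With $\boldsymbol\zeta=(\zeta(S_{ir}))_i$, conditioning on $\mathcal D_r$ gives
$$\mathbb E|\boldsymbol\zeta-\boldsymbol\omega_r|_r^2\le C\sum_{i,j}\mathbb E|\rho(S_{ir},S_{jr})|=o(n_r^2).$$
The diagonal terms are negligible because $M\to\infty$ or $n_r\to\infty$.

Unit $i$ is not counted in $F_i(u)$, so $\mathbb EF_i(u)\le Cn_rh^p|u|^p=o(M)$ uniformly in $i$. The event in (5) implies $F_i(u)>\epsilon M$ or $(1-\epsilon)M\le G<M$. The first case contributes $o(1)$ to the mean of (5). The second is impossible if $M$ is constant and $\epsilon<1/M$. If $M\to\infty$, it contributes $O(\epsilon)+o(1)$ by Step 1.

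So (5) tends to zero in $L^1$, uniformly in $i$, and hence in $L^2$ by the fourth moment bound. Therefore $\mathbb E|\boldsymbol\zeta-N'\boldsymbol\nu_r|_1^2=o(n_r^2)$, and (1) gives (a).

*Step 3: part (b).* Suppose $\theta_r\ge\epsilon$. Partition $\mathbb R^p$ into cubes of diameter $th$. For large $R$, at most $C(th)^{-p}$ of them meet $\mathcal X$. Hence at least half the units of cluster $r$ lie in cubes containing at least $c\epsilon t^pM$ of its units. Call these units crowded.

If $M$ is constant, choose $t$ with $c\epsilon t^p\ge2$. If $M\to\infty$, choose $t$ so small that $m(y,u)<1/2$ for all $y$ and $|u|\le t$. In either case, a crowded unit has at least a fixed positive multiple of $M$ other units of its cluster within distance $th$.

Following Stone (1977), cover $\mathbb R^k$ by finitely many cones with nonempty interior, within each of which all angles are less than $60^\circ$. There is a fixed $\eta\in(0,1/2)$ such that, for each crowded $i$, one cone contains at least $\eta M$ differences $d=S_{jr}-S_{ir}$ with $0<|d|\le th$. For $u$ in that cone with $|u|\ge t$,
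$$|hu-d|^2<h^2|u|^2+|d|^2-h|u||d|\le h^2|u|^2 .$$
Thus $F_i(u)\ge\lceil\eta M\rceil$. Given $\mathcal D_r$, the mean of (5) is then at least $\ell(S_{ir})$, where
$$\ell(y)=\min_{\text{cones }\mathcal K}\int_{u\in\mathcal K,\,|u|\ge t}P\{M-\lceil\eta M\rceil\le G(y,u)<M\}\,g_{1-a}(y+hu)\,du .$$
For constant $M$, the probability has limit at least $P[\operatorname{Poi}\{Mm(y,u)\}=M-1]$. For $M\to\infty$, it tends to one on the shell $1-\eta<m(y,u)<1$. Since $c\le g_a\le C$, Fatou's lemma gives $\liminf\ell(y)\ge c_0>0$ at all interior $y$, with $c_0$ independent of $y$ and $a$. Consequently,
$$\sum_i\mathbb E\zeta(S_{ir})-N'\mathbb E\nu_r\ge c_0n_r/2-n_r\mathbb E\{c_0-\ell(S_{1r})\}_+=\{c_0/2-o(1)\}n_r .$$
Finally, $\mathbb E\zeta(S_{ir})=\mathbb E\zeta(S_{1r})\to\sum_a\int g_{1-a}=1$. This proves (b). $\square$

*Proof of Theorem 2.* Let $d_r=\mathbf K_r/M-\boldsymbol\omega_r$. Then $N(\tilde\tau-\tau^*)=\sum_r(2A_r-1)d_r^\top\boldsymbol\varepsilon_r$ has second moment $\Delta=\sum_r\mathbb E|d_r|_r^2$. Since $|d_r|_1\le CL_r$, its fourth moment is at most $C\mathbb E(\sum_rL_r^2)^2\le CQ^2$. By uniform integrability and (4), it suffices to show that $\Delta=o(Q)$ is equivalent to (E).

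We use two facts. Lemma 2, (2) and Cauchy–Schwarz give
$$\sum_r\mathbb E\{(\hat N_{A_r}-N)\nu_r\}^2=o(Q).\tag{6}$$
Also, since size biasing increases upper tails, for every $t$,
$$N^{-1}\sum_{n_r>t}n_r\le Q^{-1}\sum_{n_r>t}n_r^2 .\tag{7}$$

*Sufficiency.* Assume (E), and let $h_0=(M/N)^{1/k}$. By (7), $1\ge\Psi(h_0)=N^{-1}\sum_r\min(n_r,n_*)\to1$. Thus $h\ge h_0$ and $1\ge(h/h_0)^q\Psi(h_0)$. It follows that $h\sim h_0$, $N'\sim N$ and $b\sim n_*$. By (7) again, $\kappa\le\sum_rn_r\theta_r/N'\to0$. Lemma 4 gives $\Gamma=o(Q)$. Decompose
$$d_r=(\mathbf K_r/M-\hat N_{A_r}\boldsymbol\nu_r)+(\hat N_{A_r}-N')\boldsymbol\nu_r+(N'\boldsymbol\nu_r-\boldsymbol\omega_r).$$
On $\{A_r=a\}$ and given $\mathcal F_a$, the vector $\mathbf K_r/M$ is a sum over $l$ of independent vectors with $\ell_1$ norms $T_{lr}$. By (1) and (3), the first terms contribute at most $C\Gamma$ to $\Delta$. The second terms contribute $o(Q)$, by (6), Lemma 2 and $N'\sim N$.

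Each third term contributes at most $Cn_r^2$. By (E), we can choose $\epsilon_R\to0$ so slowly that the clusters with $\theta_r>\epsilon_R$ or $Mn_r<1/\epsilon_R$ have $\sum n_r^2=o(Q)$. For the latter group, this sum is at most $N/(M\epsilon_R)$. The other clusters contribute $o(n_r^2)$ uniformly, by Lemma 5(a) applied to the worst one for each $R$. Hence $\Delta=o(Q)$.

*Necessity.* Assume $\Delta=o(Q)$. By (1), $\sum_r\mathbb E(W_r-\mathbf 1^\top\boldsymbol\omega_r)^2=o(Q)$. On $\{A_r=a\}$, split each term into a conditional variance and a squared conditional mean given $\mathcal F_a$.

By (3), the variances have total expectation at least $\Gamma-CQ\sum_r\mathbb E\nu_r^2=\Gamma-o(Q)$. Lemma 4 then gives $\kappa\to0$ and $MQ/N\to\infty$. For the conditional means, (6), Jensen's inequality and $\mathbb E\omega_{ir}=1$ give
$$\sum_r(N\mathbb E\nu_r-n_r)^2=o(Q).\tag{8}$$

Let $I=\{r:n_r>b\}$, so that $|I|h^q\le\kappa$. Suppose that $\sum_In_r\ge\epsilon N$ along a subsequence. Then $\sum_In_r^2\ge\epsilon Q$ by (7), while Lemma 2 and Cauchy–Schwarz give
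$$\sum_I(N\mathbb E\nu_r)^2\le C\kappa^2N^2/|I|\le C\kappa^2\epsilon^{-2}\sum_In_r^2 .$$
This contradicts (8). Therefore $N'\sim N$ and $b\sim n_*$.

Now fix $\epsilon>0$. Lemma 5(b), applied to the worst cluster, provides $c_\epsilon>0$ such that, for large $R$, $N\mathbb E\nu_r\le(1-c_\epsilon)n_r$ whenever $n_r>\epsilon n_*$. With (8), this gives the second half of (E).

For equal sizes, $MQ/N=Mn$ and $n/n_*=\{n/(MR^{p/q})\}^{q/k}$, which gives the last statement. $\square$

## S3 Proof of Theorem 3

Here $Q=Rn^2$, and by Theorem 1 it suffices to show $\mathbb EV/Q\to\mathcal V_\lambda$. Direct calculation gives $V^\tau/Q\to\operatorname{Var}\bar\tau(Z)$ and $R\,\mathbb E(\tau^*-\tau)^2\to\mathcal V_0$. If $\lambda=0$, then (E) holds and $\Delta=o(Q)$, so $\mathbb EV/Q=R\,\mathbb E(\tilde\tau-\tau)^2\to\mathcal V_0$.

Now let $\lambda>0$, so that $h\asymp R^{-1/q}$. Let $\mathcal C=(Z_r,A_r)_{r\le R}$.

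*Step 1: unit-level fluctuations vanish.* The sum $\sum K_{ir}^2$ is at most $M$ times the number of ordered pairs of units that share a match. If units at $s,s'$ share a match, one of them has a match at distance at least $|s-s'|/2$. Given the $\mathcal D_r$ of their clusters, this has probability at most $Ce^{-c(|s-s'|/h)^q}$ by Lemma 1(b). Integrating over identical, within-cluster and between-cluster pairs gives
$$\mathbb E\sum_{r,i}\gamma_{ir}^2\le C(N+Qh^p+N^2h^k)=o(Q).\tag{9}$$
So the diagonal matrices in Assumption 4(iii) are negligible. By symmetry,
$$\mathbb EV^E/Q=\mathbb E\{\sigma_{A_1}^2(Z_1)(1+W_1/n)^2\}+o(1).\tag{10}$$
Given $\mathcal C$, the $X_{ir}$ are independent. Deleting unit $(i,r)$ changes $(W_1,\dots,W_R)$ by at most $1+2K_{ir}/M$ in $\ell_1$. Efron–Stein, (9) and symmetry give $\mathbb E\operatorname{Var}(W_1/n\mid\mathcal C)\to0$.

*Step 2: the limit of the conditional mean.* Condition on $A_1=a$ and $Z_1=z$, an interior point of $\mathcal Z$. We have
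$$\mathbb E[W_1/n\mid\mathcal C]=\sum_{l:A_l\ne a}\int\mathbb E[w_1(x,Z_l)\mid\mathcal C]\,f(x\mid Z_l)\,dx.\tag{11}$$
Put $y_l=R^{1/q}(Z_l-z)$ for $l\ge2$. By Lemma 1(b), the terms with $|y_l|>t$ have total mean at most $C\int_{|y|>t}e^{-c|y|^q}dy$, uniformly in large $R$.

The $y_l$ in the two arms converge in law to $\mathcal P_0,\mathcal P_1$. By Skorokhod representation, we may take this convergence to be almost sure on bounded sets. Fix one of the finitely many terms with $y_l\to y$ and $|y|<t$, and fix an interior point $x$ of $\mathcal X$.

Suppose $\lambda<\infty$. For the finitely many clusters $l'$ of arm $a$ in any bounded window, the rescaled points $R^{1/q}(X_{il'}-x)$ converge to independent Poisson processes of intensity $\lambda f(x\mid z)$. In the limit, the $M$ points nearest to $(0,y)$ almost surely lie in a bounded ball and have no ties. Their cluster labels are therefore almost surely continuous functions of the configuration.

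Suppose $\lambda=\infty$. Each of these clusters has $M$ units within rescaled distance $o_p(1)$ of $x$. With probability tending to one, all $M$ matches come from the cluster nearest to $y$, which is almost surely unique.

In both cases, bounded convergence shows that the $l$th term of (11) tends to $\chi(y)$. Letting $t\to\infty$ shows that (11) converges in law to $\xi$. With Step 1, $\sigma_{A_1}^2(Z_1)(1+W_1/n)^2$ converges in law to $\sigma_{A_1}^2(Z_1)(1+\xi)^2$. Lemma 2 gives $\mathbb E(W_1/n)^4\le C$, so (10) tends to the finite limit $\mathbb E\{\sigma_{A_1}^2(Z_1)(1+\xi)^2\}$.

*Step 3: the moments of $\xi$.* Fix $(a,z)$. The fractions of the matches of a given point that lie on the different flats sum to one. Mecke's formula states that $\mathbb E\sum_{y\in\mathcal P_a}F(y,\mathcal P_a)=f_a(z)\int\mathbb EF(y,\mathcal P_a\cup\{y\})\,dy$ for $F\ge0$. With stationarity, it gives $f_a(z)\,\mathbb E\int\chi=1$. Conditioning on $\mathcal P_a$,
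$$\mathbb E\xi=\frac{e_{1-a}(z)}{e_a(z)},\qquad\operatorname{Var}\xi=f_{1-a}(z)\,\mathbb E\int\chi^2+f_{1-a}(z)^2\operatorname{Var}\int\chi>0 .$$
Hence $\mathbb E(1+\xi)^2=e_a(z)^{-2}+v_\lambda(a,z)$, which gives $\mathcal V_\lambda$ and the strict inequality. For $\lambda=\infty$, we have $\chi^2=\chi$, and $f_a(z)\int\chi$ is distributed as the volume of the typical cell at unit intensity. This gives $v_\infty$. $\square$

## S4 Proof of Theorem 4

Let $\psi_r=U_r+E_r$. Then
$$\sum_r\psi_r^2-V=\sum_r(U_r^2-\mathbb EU_r^2)+\sum_r(E_r^2-\mathbb E[E_r^2\mid\mathcal D])+2\sum_rU_rE_r .$$
The terms of the first sum are independent and centered. The terms of each other sum are independent and centered given $\mathcal D$. By Lemma 2, each sum has second moment at most $C\sum_rn_r^4=o(Q^2)$. Likewise $\sum_r\mathbb E\psi_r^4=o(Q^2)$, so $\max_r\psi_r^2=o_p(Q)$. Next,
$$|\hat\psi_r-\psi_r|\le CL_r\Big\{\max_a\sup_s|\delta_a(s)|+|\hat\tau-\tau|\Big\},$$
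so $\sum_r(\hat\psi_r-\psi_r)^2=o_p(Q)$. It follows that $\hat V/V\to_p1$ and $\max_r\hat\psi_r^2/\hat V\to_p0$.

Given the data, $NT^*$ is a sum of $R$ independent uniform draws from the $\hat\psi_r$, which sum to zero. By the Berry–Esseen theorem, the Kolmogorov distance between the conditional law of $NT^*/\hat V^{1/2}$ and $\mathcal N(0,1)$ is at most $C\max_r|\hat\psi_r|/\hat V^{1/2}=o_p(1)$. Since $\hat V/\mathbb EV\to_p1$, Theorem 1 and Pólya's theorem complete the proof. $\square$
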